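\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Locking of the Crouzeix--Raviart Augmented Subspace Method for Planar Elasticity under Regular Refinement, and Its Absence under Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the second order convergence of the augmented subspace method, with a Crouzeix--Raviart (CR) fine space and a conforming linear coarse space, extends to nearly incompressible elasticity. We consider a clamped convex polygon, quasi-uniform meshes, a sufficiently fine CR mesh, and the first $k$ eigenpairs under a spectral gap condition. Let $H$ be the coarse mesh size and $\gamma=1/(1-2\nu)$, where $\nu$ is the Poisson ratio. On regular refinements of a fixed mesh, the worst-case convergence factor has the exact order $\min\{1,\gamma H^2\}$. Thus the eigensolver locks although the discretization does not. On the uniform mesh of the square, the factor tends to that of inverse subspace iteration without any coarse space as $\gamma H^2\to\infty$. If the coarse mesh comes instead from six uniform newest vertex bisections of an arbitrary triangulation, the factor has the exact order $H^2$ uniformly in $\gamma$. To obtain this, we prove that the conforming linear element itself is locking-free on such meshes.

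\medskip
\noindent\textbf{Keywords.} eigenvalue problem, augmented subspace method, Crouzeix--Raviart element, lower bound, locking, newest vertex bisection.

\medskip
\noindent\textbf{AMS subject classifications.} 65N25, 65N30, 65N55, 74S05.
\end{abstract}

\section{Introduction}
A coarse mesh can take over much of the work in a large finite element eigenvalue problem. The two-grid method \cite{XuZhou} computes an eigenpair on a mesh of size $H$ and corrects it by one linear solve on a mesh of size $h$. The augmented subspace method, which goes back to the multilevel correction schemes of \cite{LinXie,Xie}, repeats this correction. After each linear solve, it adds the new functions to the coarse space and solves the resulting small eigenvalue problem. For conforming elements, each step multiplies the algebraic error by a factor $O(H^2)$ \cite{Dang}.

Guan, Wang, Xie and Zhou \cite{Guan} obtain the factor $O(H^2)$ for the Laplace operator with the Crouzeix--Raviart (CR) element. Since CR spaces are not nested, they combine the CR fine space with the \emph{conforming} linear coarse space $W_H$. Their experiments use regular refinement, and they name linear elasticity as a problem to which the analysis extends. For a fixed material it does. However, the main reason to use the CR element in elasticity is that its accuracy is uniform as the Poisson ratio $\nu$ tends to $1/2$ \cite{BrennerSung}, and $W_H$ is the standard example of a space without this property. We ask whether the estimate of \cite{Guan} can be made uniform in $\gamma=1/(1-2\nu)$.

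The closest earlier results are the following. Two-grid methods for the elastic eigenvalue problem are analyzed in \cite{Bi,LuZhai}; they are nonconforming on both levels and have no augmented subspace. For linear solvers, the importance of divergence-free functions in the coarse correction is well known \cite{Schoeberl,FuZhong}. The linear element locks on the uniform three-direction mesh \cite{BabuskaSuri}. It can avoid locking on specially built meshes, such as criss-cross meshes \cite{Nagtegaal,Qin} and Powell--Sabin splits \cite{PowellSabin,Zhang,Fabien}. A bisection refinement of a general triangulation is of neither type, because its criss-cross pattern breaks along the edges of the initial triangles. We know of no earlier lower bound for the augmented subspace method in terms of $\gamma$, and of no earlier proof that the linear element is locking-free on such bisection meshes.

We work on a clamped convex polygon with quasi-uniform meshes and sufficiently small $h$. We assume a gap after the $k$-th discrete eigenvalue; its size enters the upper bounds only. Let $\rho$ be the worst-case convergence factor for the first $k$ eigenpairs, and let the fine mesh divide every coarse triangle. Our results are as follows.
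\begin{itemize}
\item If the coarse mesh is a regular subdivision of any mesh of size $L$, then
\begin{equation}\label{Main}
\rho\ge c\min\{L^2,\gamma H^2\}
\end{equation}
(Theorem \ref{Thm_Lower}). For a fixed initial mesh this is sharp, and no positive order in $H$ holds uniformly in $\gamma$. On the meshes used in \cite{Guan}, the coarse space improves the factor of inverse subspace iteration by at most $4\bar\lambda_k/(\pi^2\gamma H^2)$, where $\bar\lambda_k$ is the $k$-th CR eigenvalue (Theorem \ref{Thm_Square}).
\item The conforming linear element is locking-free after six uniform newest vertex bisections of an arbitrary triangulation with arbitrary initial labels (Theorem \ref{Thm_Bisection}). If the mesh of size $L$ is of this kind, then \eqref{Main} is sharp in all three parameters (Theorem \ref{Thm_Sharp}). The case $L=H$ gives second order convergence uniformly in $\gamma$, with exactly the coarse vertices that regular refinement would produce.
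\end{itemize}
We also show that, on a regularly refined fine mesh, the obstruction concerns every conforming coarse space that meets the wanted eigenspace trivially, and that a nonconforming coarse space removes it (Corollary \ref{Cor_Nonconforming}).

Section \ref{Sec2} describes the discretization and proves the approximation results for the two kinds of coarse mesh. Section \ref{Sec3} turns them into two-sided bounds for the augmented subspace method. Section \ref{Sec4} treats the unit square with explicit constants, and Section \ref{Sec5} concludes the paper.

\section{CR element discretization and conforming coarse spaces}\label{Sec2}
Let $\Omega\subset\mathbb R^2$ be a convex polygon, $V=H_0^1(\Omega)^2$ and $\gamma\ge1$. With the shear modulus and the density scaled to one, the elastic eigenvalue problem is to find $(\lambda,u)\in\mathbb R\times V$, $u\neq0$, such that $a(u,v)=\lambda b(u,v)$ for all $v\in V$, where
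\[
a(u,v)=\int_\Omega\big(\nabla u:\nabla v+\gamma\dv u\dv v\big)\,dx,\qquad b(u,v)=\int_\Omega u\cdot v\,dx .
\]
The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. We write $\|\cdot\|_a$ and $\|\cdot\|_b$ for the norms of these forms, and $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for Sobolev norms and seminorms, omitting $D=\Omega$.

The integer $k\ge1$ is fixed. All triangulations are conforming and quasi-uniform with a common constant $\sigma$: each triangle contains a disc whose diameter is $\sigma$ times the mesh size. The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $k$ and $\sigma$. In particular, they do not depend on $\gamma$.

Let $V_h$ be the vector CR space on a triangulation $\mathcal T_h$. Its functions are piecewise linear, continuous at the midpoints of interior edges, and zero at the midpoints of boundary edges. Let $a_h$ be the form $a$ with elementwise derivatives, and $\|\cdot\|_{a,h}$ its norm on $V+V_h$. Orthogonality refers to $a_h$ unless stated otherwise. The discrete eigenpairs $(\bar\lambda_i,\bar u_i)\in\mathbb R\times V_h$ satisfy
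\[
a_h(\bar u_i,v_h)=\bar\lambda_i b(\bar u_i,v_h)\quad\forall v_h\in V_h,\qquad
a_h(\bar u_i,\bar u_j)=\delta_{ij},\qquad \bar\lambda_1\le\bar\lambda_2\le\cdots .
\]
For $f\in L^2(\Omega)^2$, define $Tf\in V$ and $T_hf\in V_h$ by $a(Tf,v)=b(f,v)$ for all $v\in V$ and $a_h(T_hf,v_h)=b(f,v_h)$ for all $v_h\in V_h$. The following known estimates say that the CR element is locking-free.

\begin{lemma}[\cite{BrennerSung,BacutaBramble}]\label{Lem_BS}
For every $f\in L^2(\Omega)^2$,
\[
\|Tf\|_2+\gamma\|\dv Tf\|_1\le C\|f\|_b,\qquad \|Tf-T_hf\|_{a,h}\le Ch\|f\|_b .
\]
\end{lemma}

For a triangulation $\mathcal T_H$, we denote by $W_H\subset V$ the space of continuous piecewise linear vector fields that vanish on $\partial\Omega$.

\subsection{Regular subdivisions}
The \emph{$n$-fold regular subdivision} $\mathcal T_H$ of a triangulation $\mathcal T_L$ cuts each triangle into $n^2$ congruent triangles by lines parallel to its edges. Here $n\ge1$ and $H=L/n$. The usual regular refinement, applied $m$ times, is the case $n=2^m$.

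Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors, $t=\mathbf e_2-\mathbf e_1$ and $s=1/n$. Let $w=(w_1,w_2)$ be continuous and piecewise linear on the mesh formed by the lines $x_1\in s\mathbb Z$, $x_2\in s\mathbb Z$ and $x_1+x_2\in s\mathbb Z$. The two triangles at a horizontal edge $e=[z,z+s\mathbf e_1]$ form a parallelogram of area $s^2$, on which $g=\partial_1w_1$ has a constant value $g_e$. The triangles
\[
K=[z,\,z+s\mathbf e_1,\,z+s\mathbf e_2],\qquad K'=[z,\,z+s\mathbf e_2,\,z+st]
\]
have the horizontal edges $e$ and $e+st$. They share a vertical edge, so $\partial_2w_2$ is the same on both. Hence
\[
g_{e+st}-g_e=\dv w|_{K'}-\dv w|_K .
\]
Each triangle has area $s^2/2$ and occurs in only one of these identities. Squaring and summing gives
\begin{equation}\label{Shift}
\|g(\cdot+st)-g\|_{0,D}\le2\|\dv w\|_{0,D'}
\end{equation}
whenever $w$ is defined on a set $D'$ containing the $4s$-neighborhood of $D$.

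\begin{theorem}\label{Thm_Regular}
Let $\mathcal T_H$ be a regular subdivision of $\mathcal T_L$. There is a $(k+1)$-dimensional space $X\subset C_c^\infty(\Omega)^2$ of divergence-free fields such that
\begin{equation}\label{Approx_Lower}
\inf_{w\in W_H}\|u-w\|_a\ge c\min\{L,\sqrt\gamma H\}\,\|\Delta u\|_b\qquad\forall u\in X .
\end{equation}
\end{theorem}

\begin{proof}
Let $\widehat K$ be the open triangle with vertices $0,\mathbf e_1,\mathbf e_2$. Fix a $(k+1)$-dimensional space $\widehat X$ of curls of functions in $C_c^\infty(\widehat K)$. We first claim that
\begin{equation}\label{Reference}
|u-w|_{1,\widehat K}+n\|\dv w\|_{0,\widehat K}\ge c|u|_{1,\widehat K}
\end{equation}
for all $n\ge1$, all $u\in\widehat X$, and all continuous piecewise linear $w$ on the $n$-fold subdivision of $\widehat K$. No boundary condition is imposed on $w$.

If the claim fails, there are $n_j$, $u^j$ and $w^j$ with $|u^j|_{1,\widehat K}=1$ for which the left-hand side tends to zero. Along a subsequence, $u^j\to u\in\widehat X$ with $u\ne0$, and $\nabla w^j\to\nabla u$ in $L^2(\widehat K)$. If $n_j$ has a constant subsequence, then $\nabla u$ is piecewise constant, continuous and compactly supported. This forces $u=0$.

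Otherwise $n_j\to\infty$. By \eqref{Shift}, on each compact $D\subset\widehat K$ and for large $j$,
\[
\big\|n_j\big(\partial_1w^j_1(\cdot+t/n_j)-\partial_1w^j_1\big)\big\|_{0,D}\le2n_j\|\dv w^j\|_{0,\widehat K}\to0 .
\]
These difference quotients converge to $(t\cdot\nabla)\partial_1u_1$ as distributions, so $(t\cdot\nabla)\partial_1u_1=0$. Compact support gives $u_1=0$. Then $\partial_2u_2=\dv u=0$ gives $u_2=0$. Both cases contradict $u\neq0$, and \eqref{Reference} follows.

Now choose $K\in\mathcal T_L$ and an affine bijection $\Phi(\widehat x)=B\widehat x+x_0$ from $\widehat K$ to $K$. Transform fields by
\begin{equation}\label{Piola}
v\circ\Phi=B\widehat v,\qquad\text{so that}\qquad (\nabla v)\circ\Phi=B(\nabla\widehat v)B^{-1},\qquad(\dv v)\circ\Phi=\dv\widehat v .
\end{equation}
Let $X$ be the image of $\widehat X$, extended by zero. For $u\in X$ and $w\in W_H$, scaling and \eqref{Reference} yield
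\[
\|u-w\|_a\ge cL\big(|\widehat u-\widehat w|_{1,\widehat K}+\sqrt\gamma\|\dv\widehat w\|_{0,\widehat K}\big)
\ge cL\min\{1,\sqrt\gamma/n\}\,|\widehat u|_{1,\widehat K}.
\]
Finally, $\|\Delta u\|_b\le C|\widehat u|_{2,\widehat K}\le C|\widehat u|_{1,\widehat K}$ because $\widehat X$ is a fixed finite-dimensional space. This proves \eqref{Approx_Lower}.
\end{proof}

\subsection{Bisection meshes}
In newest vertex bisection, each triangle has one labeled vertex. The triangle is cut from this vertex to the midpoint of the opposite edge, and the midpoint becomes the labeled vertex of both children. A \emph{sweep} bisects every triangle and then both of its children. It halves every edge, so it preserves conformity for any choice of labels.

We call $\mathcal T_H$ a \emph{bisection mesh} if it results from three sweeps applied to some triangulation $\mathcal M$ with arbitrary labels. Thus $m\ge3$ sweeps of a fixed triangulation produce a quasi-uniform family of bisection meshes. These have the same vertices as the meshes produced by $m$ regular refinements.

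Bisection commutes with affine maps, so we describe it on the triangle $K^*$ with vertices $(0,0)$, $(8,0)$, $(0,8)$ and label at $(0,0)$. Two sweeps give 16 right triangles whose legs have length two and lie on the lines $x_i\in2\mathbb Z$. Each of the two unlabeled vertices of $K^*$ belongs to only one of them. We call these two triangles the \emph{tips}. The third sweep joins the midpoint of each hypotenuse to the opposite vertex and to the midpoints of both legs.

\begin{lemma}\label{Lem_Local}
Let $K\in\mathcal M$. Let $q$ be piecewise constant on the second sweep of $K$, vanish on the two tips, and satisfy $\int_Kq=0$. Then there is $w\in H_0^1(K)^2$, piecewise linear on the third sweep and depending linearly on $q$, such that
\[
\dv w=q,\qquad |w|_{1,K}\le C\|q\|_{0,K}.
\]
\end{lemma}

\begin{proof}
By \eqref{Piola} and finite dimensionality, it suffices to prove existence on $K^*$. Call a node \emph{even} or \emph{odd} according to the sum of its coordinates. The odd nodes are the midpoints of the legs in the second sweep. Each triangle of the third sweep has exactly one odd vertex, at its right angle. Let $D_y$ be the union of the triangles at an odd node $y$. For interior $y$, this is the square with vertices $y\pm\mathbf e_1$, $y\pm\mathbf e_2$, of area two. Otherwise $y$ lies on a leg of $K^*$ and $D_y$ is half of this square.

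Let $w\in H_0^1(K^*)^2$ be piecewise linear on the third sweep, and extend it by zero. For an interior odd node $y$, we have on $D_y$
\begin{equation}\label{Cell}
\dv w=\alpha+\beta_1\sgn(x_1-y_1)+\beta_2\sgn(x_2-y_2),
\end{equation}
where
\[
\alpha=\frac12\sum_{i=1}^2\big(w_i(y+\mathbf e_i)-w_i(y-\mathbf e_i)\big),\qquad
\beta_i=\frac{w_i(y+\mathbf e_i)+w_i(y-\mathbf e_i)}2-w_i(y).
\]
On $D_y$, the function $q$ is constant on each side of the leg through $y$, so it also has the form \eqref{Cell}. Whatever the values at the even nodes, we can match $\beta_1$ and $\beta_2$ by choosing $w(y)$, and this affects no other cell. For a boundary odd node $y$, both $q$ and $\dv w$ are constant on $D_y$. The latter equals $w_i(y+\mathbf e_i)$, where $\mathbf e_i$ is the inward normal. It therefore remains to choose the values at the interior even nodes so that
\begin{equation}\label{Flow}
\sum_{i=1}^2\big(w_i(y+\mathbf e_i)-w_i(y-\mathbf e_i)\big)=\int_{D_y}q\qquad\text{for every odd node }y .
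\end{equation}

The matrix of \eqref{Flow} is the incidence matrix of a graph on the odd nodes. For each interior even node $z$, the unknown $w_i(z)$ is an arc between $z-\mathbf e_i$ and $z+\mathbf e_i$. Hence \eqref{Flow} is solvable if its right-hand side sums to zero on every connected component.

Arcs preserve the parity of the first coordinate, which divides the odd nodes into two classes. In the class with odd first coordinate, $(7,0)$ is isolated. The other nine nodes are connected by the paths
\[
(1,0),(1,2),(1,4),(1,6);\qquad(3,0),(3,2),(3,4);\qquad(5,0),(5,2),(3,2),(1,2).
\]
The other class is the mirror image. The cells of the isolated nodes $(7,0)$ and $(0,7)$ lie in the tips, where $q=0$. Moreover, every triangle of the second sweep has half of its area in a cell of each class. So the right-hand sides of each class sum to $\frac12\int_{K^*}q=0$. All four component sums vanish, and the lemma follows.
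\end{proof}

The corners of $\Omega$ require a separate estimate. Its product form is what will absorb the factor $\gamma$.

\begin{lemma}\label{Lem_Corner}
Let $z$ be a corner of $\Omega$ and $u\in V\cap H^2(\Omega)^2$. For all $r>0$,
\[
\|\dv u\|_{0,\Omega\cap B(z,r)}^2\le Cr^2|u|_2|\dv u|_1 .
\]
\end{lemma}

\begin{proof}
Put $\phi=\dv u$, and note that $|\phi|_1\le C|u|_2$. Fix $R$ such that $\Omega\cap B(z,R)$ is a sector. For $r\ge R$, the result follows from $\int_\Omega\phi=0$ and the Poincar\'e inequality.

For $j\ge0$, let $A_j=\{x\in\Omega:2^{-j-1}R<|x-z|<2^{-j}R\}$, and let $m_j$ be the mean of $\phi$ on $A_j$. On each straight side of $A_j$ we have $(\nabla u)\tau=0$, where $\tau$ is the unit tangent. The two tangents are independent. The trace and Poincar\'e inequalities, with scaling, therefore bound the mean of $\nabla u$ on $A_j$ by $C|u|_{2,A_j}$. Together with the Poincar\'e inequality for $\phi$, this gives
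\[
|m_j|\le C|u|_{2,A_j},\qquad|m_j-m_{j+1}|\le C\big(|\phi|_{1,A_j}+|\phi|_{1,A_{j+1}}\big).
\]
In particular $m_j\to0$, and the Cauchy--Schwarz inequality yields
\[
m_j^2\le\sum_{i\ge j}|m_i-m_{i+1}|\,|m_i+m_{i+1}|\le C|u|_2|\phi|_1 .
\]
Thus $\|\phi\|_{0,A_j}^2\le C4^{-j}(m_j^2+|\phi|_{1,A_j}^2)\le C4^{-j}|u|_2|\phi|_1$. Summing over those $A_j$ that meet $B(z,r)$ proves the result for $r<R$.
\end{proof}

The next construction uses gradient data at vertices, as in \cite{FalkNeilan}, and a correction of edge means, as in \cite{BernardiRaugel}. Lemma \ref{Lem_Local} then corrects the divergence inside each triangle.

\begin{theorem}\label{Thm_Bisection}
Let $\mathcal T_H$ be a bisection mesh. There is a linear operator $\Pi_H:V\cap H^2(\Omega)^2\to W_H$ such that
\begin{equation}\label{Pi_Estimates}
|u-\Pi_Hu|_1\le CH|u|_2,\qquad\|\dv(u-\Pi_Hu)\|_0^2\le CH^2|u|_2|\dv u|_1 .
\end{equation}
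In particular, $\Pi_H$ maps divergence-free fields to divergence-free fields, and
\begin{equation}\label{Locking_Free}
\inf_{w\in W_H}\|Tf-w\|_a\le CH\|f\|_b\qquad\forall f\in L^2(\Omega)^2,\quad\forall\gamma\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal T_H$ be the third sweep of $\mathcal M$. The mesh size of $\mathcal M$ is comparable to $H$. Let $\omega_z$ be the patch of a vertex $z$ in $\mathcal M$, let $\omega_K$ be the union of the three vertex patches of $K\in\mathcal M$, and put $\phi=\dv u$.

\emph{Step 1: affine fields at the vertices.} Let $\bar G_z$ be the mean of $\nabla u$ on $\omega_z$. Set $G_z=\bar G_z$ at interior vertices and $G_z=0$ at corners of $\Omega$. At any other boundary vertex, with unit tangent $\tau$ and unit normal $\tau^\perp$, set
\[
G_z=\bar G_z-(\bar G_z\tau)\tau^{\top}+(\tau^{\top}\bar G_z\tau)\,\tau^\perp(\tau^\perp)^{\top},
\]
so that $G_z\tau=0$ and $\operatorname{tr}G_z=\operatorname{tr}\bar G_z$. For each boundary edge at $z$, with tangent $\tau$, the trace and Poincar\'e inequalities give $|\bar G_z\tau|\le C|u|_{2,\omega_z}$. At a corner there are two independent tangents. Hence $|G_z-\bar G_z|\le C|u|_{2,\omega_z}$ in all cases.

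The affine field $p_z(x)=u(z)+G_z(x-z)$ vanishes on the boundary edges at $z$. By the Poincar\'e and scaled Sobolev inequalities,
\begin{equation}\label{Affine}
|u-p_z|_{1,\omega_z}+\|u-p_z\|_{L^\infty(\omega_z)}\le CH|u|_{2,\omega_z}.
\end{equation}
The number $d_z=\dv p_z$ is zero at corners, and is the mean of $\phi$ on $\omega_z$ at all other vertices. Lemma \ref{Lem_Corner} at the corners and the Poincar\'e inequality elsewhere give
\begin{equation}\label{Div_Data}
\sum_z\|\phi-d_z\|_{0,\omega_z}^2\le CH^2|u|_2|\phi|_1 .
\end{equation}

\emph{Step 2: a field on the second sweep.} The second sweep divides each edge of $\mathcal M$ into four equal parts. Define a continuous piecewise linear field $v$ on it by the following nodal values. At each vertex $z$ of $\mathcal M$, and at the quarter point next to $z$ on each edge from $z$, set $v=p_z$. At the midpoint of each edge $e$ of $\mathcal M$, choose the value for which $\int_e(v-u)\,ds=0$. At nodes inside a triangle of $\mathcal M$, set $v=u$. All values on boundary edges are zero, so $v\in V$.

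Let $z$ be a vertex of $K\in\mathcal M$. By \eqref{Affine}, $|v-p_z|\le CH|u|_{2,\omega_K}$ at every node of $K$ other than the three edge midpoints. The identity $\int_e(v-p_z)\,ds=\int_e(u-p_z)\,ds$ extends this bound to the midpoints. An inverse inequality and \eqref{Affine} then give
\begin{equation}\label{V_Estimate}
|u-v|_1\le CH|u|_2 .
\end{equation}

\emph{Step 3: correction of the divergence.} Let $z'$ and $z''$ be the unlabeled vertices of $K$, and let $d_K$ be the mean of $\phi$ on $K$. The tip at $z'$ is spanned by $z'$ and two adjacent quarter points. So $v=p_{z'}$ and $\dv v=d_{z'}$ there, and likewise for $z''$. By the divergence theorem, $\dv v$ has mean $d_K$ on $K$.

Define $\psi$ on $K$ to be $d_{z'}$ and $d_{z''}$ on the respective tips, and $(16d_K-d_{z'}-d_{z''})/14$ on the other 14 triangles. The 16 triangles have equal areas, so $q=\psi-\dv v$ satisfies the hypotheses of Lemma \ref{Lem_Local}. Let $w_K$ be the resulting field, extended by zero, and set
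\[
\Pi_Hu=v+\sum_{K\in\mathcal M}w_K\in W_H .
\]
Then $\dv\Pi_Hu=\psi$. On $K$ we have $|\psi-d_K|\le|d_{z'}-d_K|+|d_{z''}-d_K|$. For any constant $d$, both $\|\phi-d_K\|_{0,K}$ and $\|d_K-d\|_{0,K}$ are at most $\|\phi-d\|_{0,K}$. Therefore
\[
\|\phi-\psi\|_{0,K}\le2\big(\|\phi-d_{z'}\|_{0,K}+\|\phi-d_{z''}\|_{0,K}\big),
\]
and \eqref{Div_Data} gives the second estimate in \eqref{Pi_Estimates}. The first follows from \eqref{V_Estimate} and
\[
|\Pi_Hu-v|_1\le C\big(\|\psi-\phi\|_0+\|\dv(u-v)\|_0\big)\le CH|u|_2 .
\]
Finally, for $u=Tf$, Lemma \ref{Lem_BS} yields
\[
\|u-\Pi_Hu\|_a^2\le CH^2|u|_2\big(|u|_2+\gamma|\dv u|_1\big)\le CH^2\|f\|_b^2 .\qedhere
\]
\end{proof}

\begin{remark}
The left-hand side of \eqref{Locking_Free} is the energy error of the standard Galerkin method in $W_H$. So this method is locking-free on bisection meshes, without reduced integration or additional unknowns.
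\end{remark}

\section{Augmented subspace method and its two-sided estimates}\label{Sec3}
By the min-max principle, $\lambda_1$ is at least the first Dirichlet eigenvalue of the Laplacian, and $\lambda_{k+1}$ is at most the $(k+1)$-th Stokes eigenvalue. Lemma \ref{Lem_BS} and the discrete Friedrichs inequality give $\|(T-T_h)f\|_b\le Ch\|f\|_b$, and hence $|1/\lambda_i-1/\bar\lambda_i|\le Ch$. So there is $h_0=h_0(\Omega,k,\sigma)>0$ such that, for $h\le h_0$ and all $\gamma\ge1$,
\begin{equation}\label{Standing}
c\le\bar\lambda_1\le\bar\lambda_{k+1}\le C,\qquad\bar\lambda_kh^2<1,\qquad\#\mathcal T_h\ge k+3 .
\end{equation}
\emph{In the rest of the paper we assume $h\le h_0$ and $\bar\lambda_k<\bar\lambda_{k+1}$.} We write
\[
\bar U=\spn\{\bar u_1,\dots,\bar u_k\},\qquad\Gamma=\frac{\bar\lambda_{k+1}}{\bar\lambda_{k+1}-\bar\lambda_k}.
\]
As $\gamma\to\infty$, the $\lambda_i$ increase to the Stokes eigenvalues. Thus $\Gamma$ stays bounded for large $\gamma$ and small $h$ whenever the Stokes spectrum has a gap after the index $k$.

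The following is Algorithm 1 of \cite{Guan}, written for a general coarse space $W\subset V_h$. The choice made there is $W=W_H$.

\begin{algorithm}[Augmented subspace method]\label{Alg}
Given a $k$-dimensional space $\widehat U^{(1)}\subset V_h$, repeat for $\ell=1,2,\dots$:
\begin{enumerate}
\item Compute the first $k$ eigenpairs $(\lambda_i^{(\ell)},u_i^{(\ell)})$ of $a_h$ with respect to $b$ on $W+\widehat U^{(\ell)}$. Let $U^{(\ell)}$ be the span of these eigenfunctions.
\item Compute $\widehat u_i^{(\ell+1)}=\lambda_i^{(\ell)}T_hu_i^{(\ell)}$ for $i=1,\dots,k$. Let $\widehat U^{(\ell+1)}=T_hU^{(\ell)}$ be their span.
\end{enumerate}
\end{algorithm}

Let $F^{(\ell)}$ be the orthogonal projection onto $U^{(\ell)}$, and define the algebraic error
\[
\epsilon^{(\ell)}=\max_{1\le i\le k}\|\bar u_i-F^{(\ell)}\bar u_i\|_{a,h}.
\]
The \emph{convergence factor} $\rho(W)$ is the infimum of those $q>0$ for which there exist $M,\delta>0$ such that
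\begin{equation}\label{Def_Rho}
\epsilon^{(\ell+1)}\le Mq^\ell\epsilon^{(1)}\qquad\text{for all $\ell\ge1$ and all initial spaces with $\epsilon^{(1)}\le\delta$.}
\end{equation}
Here $M$ and $\delta$ may depend on $W$, $\gamma$ and the meshes. A lower bound for $\rho(W)$ therefore cannot be avoided by assuming a more accurate initial space or allowing a larger prefactor.

For a subspace $S\subset V_h$, set
\begin{equation}\label{Eta}
\eta_a(S)=\sup_{\|f\|_b=1}\inf_{v\in S}\|T_hf-v\|_{a,h}
=\max\big\{\|y\|_b:\ y\in V_h,\ y\perp S,\ \|y\|_{a,h}\le1\big\}.
\end{equation}
The two expressions agree because $a_h(T_hf,y)=b(f,y)$.

The first lemma is essentially the upper estimate of \cite{Dang,Guan}. We repeat its short proof to show that the constant does not depend on $\gamma$.

\begin{lemma}\label{Lem_Upper}
For every $W\subset V_h$, every initial space and every $\ell\ge1$,
\[
\epsilon^{(\ell+1)}\le C\Gamma^2\eta_a^2(W)\,\epsilon^{(\ell)}.
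\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_a(W)$ and $(\lambda,u)=(\bar\lambda_i,\bar u_i)$ with $i\le k$. Let $P=P^{(\ell)}$ be the orthogonal projection onto $W+\widehat U^{(\ell)}$, and $F=F^{(\ell)}$. Let $(\theta_j,x_j)$ be the $b$-orthonormal eigenpairs on this space. Then
\[
(P-F)u=\sum_{j>k}b(Pu,x_j)x_j,\qquad(\theta_j-\lambda)b(Pu,x_j)=\lambda b(u-Pu,x_j).
\]
Since $\theta_j\ge\bar\lambda_{k+1}$ for $j>k$, it follows that
\[
\|(P-F)u\|_b\le(\Gamma-1)\|u-Pu\|_b,\qquad\|(P-F)u\|_{a,h}^2\le\lambda\Gamma^2\|u-Pu\|_b^2 .
\]
By \eqref{Eta}, $\|u-Pu\|_b\le\eta\|u-Pu\|_{a,h}$, and $\lambda\eta^2\le\bar\lambda_k/\bar\lambda_1\le C$. Hence, at every step,
\begin{equation}\label{Ritz}
\|u-Fu\|_b\le\Gamma\eta\|u-Fu\|_{a,h},\qquad\|u-Fu\|_{a,h}\le C\Gamma\|u-Pu\|_{a,h}.
\end{equation}
Since $u=\lambda T_hu$ and $T_hF^{(\ell)}u\in\widehat U^{(\ell+1)}$, we also have $\|u-P^{(\ell+1)}u\|_{a,h}\le\lambda\eta\|u-F^{(\ell)}u\|_b$. Combining this with \eqref{Ritz} at the steps $\ell$ and $\ell+1$ proves the lemma.
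\end{proof}

The second lemma follows by linearizing the iteration at its limit.

\begin{lemma}\label{Lem_Linear}
If $W\subset V_h$ and $W\cap\bar U=\{0\}$, then
\[
\bar\lambda_k\,\eta_a^2(W+\bar U)\le\rho(W)\le\bar\lambda_k/\bar\lambda_{k+1}.
\]
\end{lemma}

\begin{proof}
In this proof all data are fixed, and the $O$-terms may depend on them. Let $Y$ be the orthogonal complement of $\bar U$ in $V_h$, and $Z=(W+\bar U)\cap Y$. For $\xi=(\xi_1,\dots,\xi_k)\in Y^k$, put
\[
U(\xi)=\spn\{\bar u_i+\xi_i:1\le i\le k\},\qquad|\xi|=\max_i\|\xi_i\|_{a,h}.
\]
This parametrizes the $k$-dimensional spaces near $\bar U$, and the algebraic error of $U(\xi)$ is $|\xi|+O(|\xi|^2)$. For $i\le k$, the form $c_i=a_h-\bar\lambda_ib$ is an inner product on $Y$. Let $Q_i$ be the $c_i$-orthogonal projection in $Y$ with kernel $Z$.

We first linearize Step 1. Since $W\cap\bar U=\{0\}$, the space $W+U(\xi)$ has a basis depending smoothly on small $\xi$. At $\xi=0$, its first $k$ eigenfunctions span $\bar U$, and its other eigenvalues are at least $\bar\lambda_{k+1}$. So Step 1 maps $U(\xi)$ to $U(\zeta)$, where $\zeta$ is a smooth function of $\xi$ vanishing at $0$.

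For each $z\in Z$, there are unique numbers $\alpha_j(z)$, linear in $z$, with $z+\sum_j\alpha_j(z)\bar u_j\in W$. Consequently
\begin{equation}\label{Slice}
(W+U(\xi))\cap Y=\Big\{z-\sum_{j=1}^k\alpha_j(z)\xi_j:\ z\in Z\Big\}.
\end{equation}
The difference $\zeta_i-\xi_i$ belongs to this space and is $O(|\xi|)$. Its distance from $Z$ is thus $O(|\xi|^2)$. Next, $U(\zeta)$ is spanned by eigenfunctions on $W+U(\xi)$, so
\[
a_h(\bar u_i+\zeta_i,v)=\sum_{j=1}^k\Lambda_{ij}\,b(\bar u_j+\zeta_j,v)\qquad\forall v\in W+U(\xi),
\]
with $\Lambda_{ij}=\bar\lambda_i\delta_{ij}+O(|\xi|)$. For $v$ in \eqref{Slice}, the terms containing $\bar u_1,\dots,\bar u_k$ vanish. We obtain $c_i(\zeta_i,z)=O(|\xi|^2)\|z\|_{a,h}$ for $z\in Z$. These two facts show that
\[
\zeta_i=Q_i\xi_i+O(|\xi|^2).
\]

Step 2 maps the coordinate $\zeta_i$ to $\bar\lambda_iT_h\zeta_i$. Hence the derivative of $U^{(\ell)}\mapsto U^{(\ell+1)}$ at $\bar U$ is block diagonal, with blocks $\bar\lambda_iQ_iT_h$. On $Y$, the operator $T_h$ is $c_i$-selfadjoint with spectrum in $(0,1/\bar\lambda_{k+1}]$. So the derivative has norm at most $\bar\lambda_k/\bar\lambda_{k+1}<1$ with respect to $\max_ic_i(\xi_i,\xi_i)^{1/2}$. This proves the upper bound.

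For the lower bound we may assume $W+\bar U\ne V_h$. Put $S=\bar\lambda_kT_h|_Y$. Let $\rho_*$ be the largest eigenvalue of the $c_k$-selfadjoint operator $Q_kS$ on $Q_kY$, with eigenvector $\xi_*$. Start the algorithm from $U(0,\dots,0,\tau\xi_*)$. For each fixed $\ell$, we have $\epsilon^{(\ell+1)}/\epsilon^{(1)}\to\rho_*^\ell$ as $\tau\to0$. Thus \eqref{Def_Rho} implies $\rho_*^\ell\le Mq^\ell$ for all $\ell$, and so $\rho(W)\ge\rho_*$.

Finally, choose $y\perp W+\bar U$ with $\|y\|_{a,h}=1$ and $\|y\|_b=\eta_a(W+\bar U)$. Let $v=(I-S)^{-1}y$. Then $c_k(v,\cdot)=a_h(y,\cdot)$ on $Y$, so $v\in Q_kY$. The Rayleigh principle and the Cauchy--Schwarz inequality give
\[
1-\rho_*\le\frac{c_k((I-S)v,v)}{c_k(v,v)}=\frac1{a_h((I-S)^{-1}y,y)}\le a_h((I-S)y,y)=1-\bar\lambda_k\|y\|_b^2 .\qedhere
\]
\end{proof}

We can now prove the main lower bound. We call $\mathcal T_h$ a \emph{proper} refinement of $\mathcal T_H$ if it divides every triangle of $\mathcal T_H$ into at least two triangles.

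\begin{theorem}\label{Thm_Lower}
Let $\mathcal T_H$ be a regular subdivision of $\mathcal T_L$, and let $\mathcal T_h$ be $\mathcal T_H$ or any refinement of it. Every subspace $W\subset W_H$ with $W\cap\bar U=\{0\}$ satisfies
\[
\rho(W)\ge c\min\{L^2,\gamma H^2\}.
\]
The condition $W\cap\bar U=\{0\}$ always holds if the refinement is proper.
\end{theorem}

\begin{proof}
Put $\eta=\eta_a(W+\bar U)$ and $\kappa=\min\{L,\sqrt\gamma H\}$. By Lemma \ref{Lem_Linear} and \eqref{Standing}, the estimate follows once we show $\eta\ge c\kappa$.

Let $P_W$ be the orthogonal projection onto $W$, and let $X$ be the space in Theorem \ref{Thm_Regular}. For $u\in X$, put $f=-\Delta u$ and $y=(I-P_W)T_hf$. Since $\dv u=0$, we have $Tf=u$. Since $\dim X=k+1$, we can choose $u$ with $\|f\|_b=1$ and $y\perp\bar U$. Then $\|y\|_{a,h}$ is the distance from $T_hf$ to $W+\bar U$. Theorem \ref{Thm_Regular} and Lemma \ref{Lem_BS} give
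\begin{equation}\label{Eta_One}
\eta\ge\|y\|_{a,h}\ge\inf_{w\in W_H}\|u-w\|_a-\|Tf-T_hf\|_{a,h}\ge c\kappa-Ch .
\end{equation}

To remove the last term, we count dimensions. Let $\mathcal T_h$ have $N_T$ triangles, $N_E$ interior edges and $N_V$ interior vertices. Then $\dim V_h=2N_E$, $\dim W\le2N_V$, and $N_E-N_V=N_T-1$ by Euler's formula. The elementwise divergence-free functions in $V_h$ that are orthogonal to $W+\bar U$ form a space of dimension at least
\[
2N_E-N_T-2N_V-k=N_T-2-k\ge1 .
\]
For a nonzero $y_0$ in this space, the term with $\gamma$ in $a_h$ vanishes, and the inverse inequality gives $\|y_0\|_{a,h}\le Ch^{-1}\|y_0\|_b$. By \eqref{Eta}, $h\le C\eta$. Inserting this in \eqref{Eta_One} proves $\eta\ge c\kappa$.

Now suppose that the refinement is proper. Let $w\in W_H\cap\bar U$, and write $w=T_hv$ with $v\in\bar U$. Every fine triangle has an edge $e$ whose midpoint lies in the interior of a coarse triangle. Let $\varphi_e$ be the scalar CR basis function of this edge. The gradient of $w$ is constant on the support of $\varphi_e$, and the elementwise gradient of $\varphi_e$ has integral zero. Hence
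\[
b(v,\varphi_e\mathbf e_i)=a_h(w,\varphi_e\mathbf e_i)=0,\qquad i=1,2 .
\]
The planar CR basis is $L^2$-orthogonal, so $v$ vanishes at the midpoint of $e$. Thus $v$ has a zero in every fine triangle, and
\[
\|v\|_b^2\le h^2\|v\|_{a,h}^2\le\bar\lambda_kh^2\|v\|_b^2 .
\]
By \eqref{Standing}, $v=0$ and therefore $w=0$.
\end{proof}

The next theorem shows that this lower bound is attained.

\begin{theorem}\label{Thm_Sharp}
Let $\mathcal T_H$ be a regular subdivision of $\mathcal T_L$, and let $\mathcal T_h$ be a proper refinement of $\mathcal T_H$. Then
\begin{equation}\label{Sharp_Regular}
cL^2\min\{1,\gamma H^2\}\le\rho(W_H)\le C\Gamma^2\min\{1,\gamma H^2\}.
\end{equation}
If $\mathcal T_L$ is a bisection mesh, then
\begin{equation}\label{Sharp_Mixed}
c\min\{L^2,\gamma H^2\}\le\rho(W_H)\le C\Gamma^2\min\{L^2,\gamma H^2\}.
\end{equation}
In particular, if $\mathcal T_H$ itself is a bisection mesh, then for all $\gamma\ge1$,
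\begin{equation}\label{Sharp_Bisection}
cH^2\le\rho(W_H)\le C\Gamma^2H^2 .
\end{equation}
Each upper bound also bounds the error reduction in every single step, from every initial space.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{Thm_Lower} and $L\le\operatorname{diam}\Omega$. By Lemma \ref{Lem_BS} and $h\le H$,
\[
\eta_a(W_H)\le CH+\sup_{\|f\|_b=1}\inf_{w\in W_H}\|Tf-w\|_a .
\]
The choice $w=0$ bounds the right-hand side by $C$, and the nodal interpolant of $Tf$ bounds it by $C\sqrt\gamma H$. If $\mathcal T_L$ is a bisection mesh, the choice $w=\Pi_LTf\in W_L\subset W_H$ bounds it by $CL$, according to Theorem \ref{Thm_Bisection}. Lemma \ref{Lem_Upper} now gives the upper bounds. Estimate \eqref{Sharp_Bisection} is the case $n=1$ of \eqref{Sharp_Mixed}.
\end{proof}

\begin{remark}
It is suggested in \cite[Remark 3.1]{Guan} to accelerate the method by enlarging $W_H$. For bounded $\Gamma$, estimate \eqref{Sharp_Mixed} shows that regular subdivision of a bisection mesh gains at most a constant factor until the number of coarse triangles has grown by a factor of order $\gamma$. Likewise, to reach a small convergence factor $q$ from a fixed initial mesh, one needs on the order of $\gamma/q$ coarse triangles with regular refinement, and $1/q$ with bisection.
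\end{remark}

If a regularly refined fine mesh is prescribed, the linear space of a bisection mesh is in general not contained in $V_h$. It can be transferred by the CR interpolation $I_h:V\to V_h$, which preserves the means on all edges of $\mathcal T_h$.

\begin{corollary}\label{Cor_Nonconforming}
Let $\mathcal T_h$ be a regular subdivision of $\mathcal T_L$.
\begin{enumerate}
\item Every conforming coarse space $W\subset V_h\cap V$ with $W\cap\bar U=\{0\}$, whatever its dimension, satisfies $\rho(W)\ge c\min\{L^2,\gamma h^2\}$.
\item If $\mathcal T_H$ is any bisection mesh with $H\ge h$, not necessarily nested with $\mathcal T_h$, then $\rho(I_hW_H)\le C\Gamma^2H^2$ for all $\gamma\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{Thm_Lower} with $\mathcal T_H=\mathcal T_h$. For the second, the gradient of $I_hw$ on each fine triangle is the mean of $\nabla w$. So $w-I_hw$ is orthogonal to $V_h$ for every $\gamma$. With $w=\Pi_HTf$, we obtain
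\[
\|T_hf-I_hw\|_{a,h}\le\|T_hf-w\|_{a,h}\le C(h+H)\|f\|_b .
\]
Thus $\eta_a(I_hW_H)\le CH$, and Lemma \ref{Lem_Upper} applies.
\end{proof}

\section{An explicit example on the unit square}\label{Sec4}
In this section, we take the meshes from the experiments of \cite{Guan}. The domain $\Omega=(0,1)^2$ is divided into $n\times n$ squares, all cut by parallel diagonals, so that $H=\sqrt2/n$.

With $W=\{0\}$, Algorithm \ref{Alg} is inverse subspace iteration, and Lemma \ref{Lem_Linear} gives its familiar factor $\bar\lambda_k/\bar\lambda_{k+1}$. The following theorem shows that the benefit of $W_H$ disappears entirely as $\gamma H^2\to\infty$.

\begin{theorem}\label{Thm_Square}
Let $\mathcal T_H$ be the above mesh, and let $\mathcal T_h$ be $\mathcal T_H$ or any refinement of it. Then
\begin{equation}\label{Square_Bound}
\rho(W_H)\ge\frac{\bar\lambda_k}{\bar\lambda_{k+1}}-\frac{4\bar\lambda_k}{\pi^2\gamma H^2}.
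\end{equation}
Whenever the right-hand side is positive, we also have $\rho(W_H)\le\bar\lambda_k/\bar\lambda_{k+1}$.
\end{theorem}

\begin{proof}
After a reflection, the diagonals have the direction $t=\mathbf e_2-\mathbf e_1$. Extend $w\in W_H$ by zero and put $g=\partial_1w_1$. On a chain of horizontal edges $e+jst$, $j\in\mathbb Z$, the values $g_j$ vanish outside $n-1$ consecutive indices. The one-dimensional discrete Poincar\'e inequality gives
\[
\sum_jg_j^2\le\frac1{4\sin^2(\pi/(2n))}\sum_j(g_{j+1}-g_j)^2\le\frac{n^2}4\sum_j(g_{j+1}-g_j)^2 .
\]
Summing over the chains and using \eqref{Shift} on $\mathbb R^2$, we find $\|\partial_1w_1\|_0\le n\|\dv w\|_0$. By symmetry, the same bound holds for $\partial_2w_2$. Since $\pi\|w_i\|_0\le\|\partial_iw_i\|_0$, it follows that
\begin{equation}\label{Stiff}
\|w\|_b^2\le\frac{2n^2}{\pi^2}\|\dv w\|_0^2\le\beta\|w\|_a^2\quad\forall w\in W_H,\qquad\beta=\frac4{\pi^2\gamma H^2}.
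\end{equation}

We may assume $\beta<1/\bar\lambda_{k+1}$, since otherwise there is nothing to prove. Then \eqref{Stiff} implies $W_H\cap\bar U=\{0\}$, so Lemma \ref{Lem_Linear} applies and gives the upper bound.

Let $P_H$ be the orthogonal projection onto $W_H$. Choose $f\in\spn\{\bar u_1,\dots,\bar u_{k+1}\}$ with $\|f\|_b=1$ and $(I-P_H)T_hf\perp\bar U$. We have
\[
\|T_hf\|_{a,h}^2\ge1/\bar\lambda_{k+1},\qquad\|P_HT_hf\|_{a,h}^2=b(f,P_HT_hf)\le\sqrt\beta\,\|P_HT_hf\|_{a,h}.
\]
Therefore
\[
\eta_a^2(W_H+\bar U)\ge\|(I-P_H)T_hf\|_{a,h}^2\ge1/\bar\lambda_{k+1}-\beta,
\]
and Lemma \ref{Lem_Linear} yields \eqref{Square_Bound}.
\end{proof}

\begin{remark}
Let $n=2^m$ with $m\ge3$. Apply $m$ sweeps to the two halves of the square, labeled at their right angles. The resulting mesh differs from the one above only in that every second diagonal is flipped, in a checkerboard pattern. With a fine mesh that properly refines it, \eqref{Sharp_Bisection} holds. So for bounded $\Gamma$ and $\gamma H^2\gg1$, these flips change the convergence factor from nearly $\bar\lambda_k/\bar\lambda_{k+1}$ to the order $H^2$, without adding a coarse unknown.
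\end{remark}

\section{Concluding remarks}\label{Sec5}
For clamped planar elasticity, the way the coarse mesh is refined decides whether the second order estimate of \cite{Guan} is uniform in the Poisson ratio. Under the assumptions of Section \ref{Sec3} and for bounded $\Gamma$, the exact order of the convergence factor is $\min\{1,\gamma H^2\}$ for regular refinement of a fixed mesh, and $H^2$ for bisection. The lower bounds describe the worst case over initial spaces and make no claim about a particular starting guess. We have not determined whether fewer than three sweeps suffice in Theorem \ref{Thm_Bisection}, or whether that theorem has an analogue for tetrahedral bisection.

\end{document}
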